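\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{The Price of a Clean Preview: Sharp Limits on Compressive Enhancement of Bounded-Variation Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The STOne transform turns $n^2$ measurements of an $N\times N$ scene into an $n\times n$ preview, and lets the same data be enhanced later. Its preview passes $N^2/n^2$ times as much noise as pixel binning. We determine how much enhancement survives when this factor is lowered to $\rho$. For images with bounded intensity and total variation, recovered from $n^2$ exact nonadaptive measurements, the best effective resolution has order $\rho^{1/3}n^{4/3}$ if one matrix must serve every image. It has order $(\rho/\log n)^{1/4}n^{3/2}$ if a random matrix must serve each fixed image. Both orders are sharp for large dyadic $n$, provided that $2\le\rho\le n^2/\log^{11}(n^2)$ and $N$ is at least $128$ times the stated resolution. They are attained by $\pm1$ matrices whose previews are unitary up to scale. We also construct a fast $\pm1$ stream with non-unitary previews from every sliding window at every power-of-two resolution. It amplifies detector noise by $O(\log N)$, which is the smallest possible order for such a stream. With high probability, every window can be enhanced to resolution $n^{4/3}$, up to powers of $\log N$.
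\end{abstract}

\section{Introduction}

A compressive camera is far easier to use when its operator can see what it is pointing at. The STOne transform of Goldstein, Xu, Kelly and Baraniuk \cite{GXKB} provides this without extra data. Any $n^2$ consecutive measurements yield an $n\times n$ preview by one fast transform. The same measurements can later be passed to a total variation solver, which returns a sharper image.

The preview is not as good as the output of a conventional $n\times n$ camera. Such a camera averages the $N^2/n^2$ scene pixels in each of its cells, so fine texture and noise mostly cancel. A STOne preview has the same mean square deviation as one randomly chosen pixel per cell \cite[Theorem 3]{GXKB}. Its noise power is therefore $N^2/n^2$ times larger. One would like a sensing matrix that removes this factor and keeps the enhancement.

We show that the factor can be removed, that a substantial part of the enhancement survives, and that the rest is necessarily lost. Say that a reconstruction has \emph{effective resolution} $R$ if its squared error on images of bounded intensity and total variation has order $1/R$, as it does for a conventional $R\times R$ camera. With $n^2$ exact nonadaptive measurements and a sufficiently fine scene grid, the situation is as follows.

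\begin{center}
\begin{tabular}{lc}
\hline
Requirement on the measurements & Effective resolution\\
\hline
Pixel binning & $n$\\
Preview noise at most twice that of binning, one matrix for all images & $n^{4/3}$\\
The same noise bound, a random matrix for each fixed image & $n^{3/2}/\log^{1/4}n$\\
No requirement on the preview & $n^2$, up to logarithms\\
\hline
\end{tabular}
\end{center}

The first and last lines are classical. We prove the middle two, with matching upper and lower bounds. We also find their dependence on the permitted noise, until they come within logarithmic factors of the last line. The lower bounds apply to all real matrices and all decoders. The upper bounds use $\pm1$ patterns and convex programs.

We then turn to streams, where a preview must be available at every time and every power-of-two resolution. This flexibility forces a detector noise factor of order $\log N$. An explicit family of fast transforms reaches that bound at one end and equals the STOne transform at the other.

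\subsection{Structure of this Paper}
Section II fixes the image model and reviews earlier work. Section III proves the lower bounds, and Section IV builds matrices that meet them. Section V treats multi-resolution streams.

\section{Background}

\subsection{Images and Total Variation}
All resolutions are powers of two. We write $N=2^L$ with $L\ge1$, $n=2^l\le N$, and $m=n^2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural unless marked.

Let $V_n$ be the space of functions on the unit square that are constant on the cells of the $n\times n$ grid, with $\la f,g\ra=\int fg$. An image is an element of $V_N$. The orthogonal projection $\Pi_n$ onto $V_n$ is pixel binning. The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm in orthonormal bases.

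The total variation $\TV(v)$ is $1/N$ times the sum of the absolute differences between horizontally or vertically adjacent pixels. Our image class is
\[
\B=\{v\in V_N:\ 0\le v\le1,\ \TV(v)\le1\}.
\]
A cell of $V_n$ has area $1/n^2$ and perimeter $4/n$. Hence every $u\in V_n$ satisfies
\begin{equation}\label{inverse}
\|u\|_\infty\le n\|u\|,\qquad \TV(u)\le4n\int|u|\le4n\|u\|.
\end{equation}

We use the orthonormal Haar basis. Level $0$ is the constant function. Level $j\ge1$ has three wavelets on each dyadic square of side $2^{1-j}$, with values $\pm2^{j-1}$. Levels $0,\dots,l$ span $V_n$.

Each wavelet changes sign under a horizontal or vertical shift from one half of its square to the other. Its coefficient is therefore at most half the variation inside that square. For $v\in\B$ and $j\ge1$, the vector $c_j$ of level-$j$ coefficients thus obeys
\begin{equation}\label{levels}
\|c_j\|_1\le\tfrac32,\qquad \|c_j\|_\infty\le2^{1-j},\qquad\text{and so}\qquad \|v-\Pi_Rv\|^2\le3/R.
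\end{equation}
For $R<N$, a straight edge through the middle of a column of cells shows that the order $1/R$ is exact.

We also use a theorem of Cohen, DeVore, Petrushev and Xu \cite{CDPX} (see also \cite{NW}). There is an absolute constant $C_0$ such that, for $v\in\B$,
\begin{equation}\label{weak}
\text{the $i$th largest Haar coefficient of $v$ has magnitude at most } C_0/i.
\end{equation}

\subsection{Previews and Their Noise}
A sensing matrix $\Phi$ records the numbers $\la\phi_t,v\ra$ for a list of patterns $\phi_t\in V_N$. The patterns may be random, but they do not depend on the scene.

Suppose there are $m+q$ patterns, with $q\ge0$. A \emph{preview} is a map $Q=X\Phi$, where $X:\reals^{m+q}\to V_n$ is linear and $Qu=u$ for all $u\in V_n$. Our main case is $q=0$. Then the restriction $A$ of $\Phi$ to $V_n$ is invertible, and $Q=A^{-1}\Phi$ solves the preview equation of \cite{GXKB}.

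The \emph{noise factor} of a preview is
\[
\rho(Q)=\|Q\|_F^2/m\ \ge1.
\]
If white noise is added to the scene pixels, $\rho(Q)$ is the noise power in the preview divided by the noise power after binning. Two other natural measures of quality control $\rho(Q)$, so our lower bounds apply to them as well.
\begin{enumerate}
\item \emph{Detector noise.} For $q=0$ and patterns with values in $[-1,1]$, let $\kappa=\|A^{-1}\|^2$. This is the largest amplification of noise power in the readings, and it equals $1$ for a dedicated $n\times n$ Hadamard camera. Since $\|\Phi\|_F^2\le m$, we have $\rho(Q)\le\kappa$. Equality holds when the patterns are $\pm1$ and $A$ is a multiple of an isometry.
\item \emph{Worst-case aliasing.} If $\|Qv-\Pi_nv\|\le\Lambda\|v-\Pi_nv\|$ for every image, then $\rho(Q)\le1+\Lambda^2$, because $Q-\Pi_n$ has rank at most $m$.
\end{enumerate}
The $\pm1$ STOne patterns make $A$ equal to $n/N$ times an isometry. For them, $\rho(Q)=\kappa=N^2/n^2$.

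The noise factor describes how the preview responds to noise. Our statements about enhancement concern exact measurements of a static scene.

\subsection{Previous Work on Previews and Enhancement}
Park and Wakin \cite{PW} used coarse reconstructions to estimate motion. The dual-scale matrices of CS-MUVI \cite{MUVI} add fine patterns to a coarse Hadamard matrix, with the aim of combining a low-noise preview with compressive recovery. Our matrices in Section IV follow that design. The STOne transform \cite{GXKB} adds a fast algorithm and previews at many resolutions. These works support the quality of the enhancement by experiment.

When no preview is required, near-optimal recovery guarantees for total variation are known \cite{NW,ADX}. Siegel \cite{Siegel} shows that even Fourier samples come within logarithmic factors of the best measurements on Besov classes. The amplification of scene noise by compressive matrices is known as noise folding \cite{AE}.

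On the linear side, the error of recovery in a fixed space is governed by the angle between that space and the kernel of the measurements \cite{DPW}. Cell averages also allow nonlinear subcell recovery for the much smaller class of shapes with smooth boundaries \cite{CDMS}. We know of no earlier bound on how the quality of a linear preview limits nonlinear recovery from the same data. The standard tools in our proofs are credited where they appear.

\section{The Limits of Enhancement}

The obstruction is simple to describe. Fine detail $g$ can be recovered only through the trace $Qg$ that it leaves in the preview. If the noise factor is small, this trace is faint. A faint coarse image has small total variation, so the decoder cannot rule out that it was part of the scene.

\subsection{One Matrix for All Images}

\begin{theorem}\label{thm:lowall}
Suppose $\Phi$ has $m+q$ real rows and admits a preview with noise factor at most $\rho$. Put $R_0=q+(\rho m^2)^{1/3}$ and assume $N\ge8R_0$. Then there are $v,v'\in\B$ with
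\[
\Phi v=\Phi v',\qquad \|v-v'\|^2\ge\frac1{400R_0}.
\]
Thus every decoder has squared error at least $1/(1600R_0)$ on some image in $\B$.
\end{theorem}
\begin{IEEEproof}
Choose a power of two $R\in[4R_0,8R_0)$. Then $R\ge4n$, $R\ge4q$ and $R\le N$. Let $\psi_1,\dots,\psi_{R^2/4}$ be the wavelets of one orientation at level $\log_2R$. They have disjoint supports and are orthogonal to $V_n$. Number them so that $\|Q\psi_i\|$ is nondecreasing. The map $Ex=Q\sum_{i\le R}x_i\psi_i$ on $\reals^R$ then satisfies $\|E\|_F^2\le4\rho m/R$.

The map $\Phi(I-Q)$ has rank at most $q$. Indeed $X\Phi(I-Q)=Q-Q^2=0$, and $\ker X$ has dimension $q$. Let $Z$ consist of the $x\in\reals^R$ that are orthogonal to the top $R/4$ eigenvectors of $E^TE$ and satisfy $\Phi(I-Q)\sum_{i\le R}x_i\psi_i=0$. Then $\dim Z\ge R/2$.

As in the classical estimates for widths of a cube, take an extreme point $x$ of $Z\cap[-1,1]^R$. At least $R/2$ of its coordinates are $\pm1$, since otherwise $x$ could be moved in both directions inside $Z$ while fixing those coordinates. Moreover,
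\[
\|Ex\|^2\le\frac{\|E\|_F^2}{R/4}\,\|x\|^2\le\frac{16\rho m}{R}.
\]

Put $g=(2/R)\sum_{i\le R}x_i\psi_i$. This function lies in $V_R$, is bounded by $1$, and has support of area at most $4/R$. Hence $\TV(g)\le16$ by \eqref{inverse}. Also $\|g\|^2\ge2/R$. Its trace satisfies
\[
n^2\|Qg\|^2\le64\rho m^2/R^3\le1,
\]
so $\|Qg\|_\infty\le1$ and $\TV(Qg)\le4$.

The function $h=g-Qg$ therefore lies in $\ker\Phi$ and has $\|h\|_\infty\le2$ and $\TV(h)\le20$. Since $g\perp V_n$, we have $\|h\|^2\ge2/R$. The images $\frac12\pm h/20$ have the required properties.
\end{IEEEproof}

In plain terms, $m$ measurements spent on a preview with noise factor $\rho$ are worth at most about $\rho^{1/3}m^{2/3}$ compressive measurements. The term $q$ cannot be dropped: one can always append a separate compressive block and decode from that block alone. The theorem limits what is gained by using the same data twice.

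\subsection{A Random Matrix for Each Image}
The images above were chosen with knowledge of $\Phi$. The statistical analysis in \cite{GXKB} instead fixes the image and then draws the matrix, and this leads to a different exponent. We let the coarse content of the scene act as Gaussian noise. Fano's inequality then applies with a Frobenius norm budget, as in the work of Cand\`es and Davenport on noisy sparse estimation \cite{CD}.

\begin{theorem}\label{thm:loweach}
Let $\Phi$ be a random real matrix with $m\ge4$ rows that almost surely admits a preview $Q$, and suppose $\E\rho(Q)\le\rho$. Put $R_1=(\rho m^3/\log m)^{1/4}$ and assume $N\ge128R_1$. For every decoder $\hat v=\hat v(\Phi,\Phi v)$ there is a fixed $v\in\B$ with
\[
\E\|\hat v-v\|^2\ge c/R_1.
\]
\end{theorem}
\begin{IEEEproof}
Choose a power of two $R\in[64R_1,128R_1)$. Since $R_1\ge n$, we have $R/4\ge16n$. Split the wavelets of one orientation at level $\log_2R$ into $R$ groups of size $R/4$. Pick an index $J_a$ uniformly from each group $a$, and put $g=(2/R)\sum_a\psi_{J_a}$. Let $z$ be a centered Gaussian element of $V_n$ with covariance $m^{-2}I$. The indices, $z$ and $\Phi$ are all independent. Consider the scene
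\[
v=\tfrac12+(g+z)/24.
\]
As before, $\|g\|_\infty\le1$ and $\TV(g)\le16$. The event $G=\{n\|z\|\le2\}$ has probability at least $3/4$ by Markov's inequality. On $G$, \eqref{inverse} gives $v\in\B$.

Given $\Phi$, the data are equivalent to $Y=Qg+z$. Mutual information is at most the average relative entropy to any fixed reference law. We use the Gaussian law with mean $\E[Qg\mid\Phi]$ and covariance $m^{-2}I$. Independence of the indices gives
\[
I(J_1,\dots,J_R;Y\mid\Phi)\le\frac{m^2}2\,\E\big\|Qg-\E[Qg\mid\Phi]\big\|^2
\le\frac{m^2}2\cdot\frac4{R^2}\cdot\frac4R\,\E\|Q\|_F^2\le\frac{8\rho m^3}{R^3}.
\]
The last quantity equals $8R(R_1/R)^4\log m$, which is at most $\frac14R\log(R/4)$. By independence again, the same bound holds for $\sum_aI(J_a;Y\mid\Phi)$. Fano's inequality now shows that any estimates $\hat J_a$ satisfy
\[
\frac1R\sum_a\Pr(\hat J_a\ne J_a)\ge1-\frac14-\frac{\log2}{\log(R/4)}\ge\frac12.
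\]

Let $\hat J_a$ maximize $\la\hat v,\psi_i\ra$ over group $a$. The true coefficients in this group are $\theta=1/(12R)$ at $J_a$ and zero elsewhere. A wrong index thus costs at least $\theta^2/2$ in squared error within the group. Intersecting with $G$ lowers each probability by at most $1/4$, so
\[
\E\big[\|\hat v-v\|^2\,1_G\big]\ge\frac R4\cdot\frac{\theta^2}2=\frac1{1152R}.
\]
Since $v$ and $G$ are independent of $\Phi$, some fixed $v\in\B$ has at least this expected error.
\end{IEEEproof}

\subsection{A Consequence for Sparse Recovery}
The same idea shows that the STOne noise factor is close to the best possible among matrices with the usual compressive guarantee. Let $\sigma_s(v)$ be the $\ell_1$ norm of all but the $s$ largest Haar coefficients of $v$.

\begin{proposition}
Let $n<N$. Suppose $\Phi$ has $m$ rows, a preview $Q$, and a decoder with $\|\hat v-v\|\le K\sigma_s(v)/\sqrt s$ for all $v\in V_N$, where $s\ge4K^2$. Then
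\[
\rho(Q)\ge\frac3{16K^2}\cdot\frac sm\cdot\frac{N^2}{n^2}.
\]
\end{proposition}
\begin{IEEEproof}
Some level-$L$ wavelet $\psi$ has $\|Q\psi\|^2\le4m\rho(Q)/(3N^2)$. The image $h=\psi-Q\psi$ produces zero data, on which the decoder must return zero. Hence $1\le\|h\|\le K(1+\sqrt m\|Q\psi\|)/\sqrt s$. This gives $m\|Q\psi\|^2\ge s/(4K^2)$.
\end{IEEEproof}

If $s$ is within a logarithmic factor of $m$, then $N^2/n^2$ can be improved by at most that factor, up to a constant.

\section{Binary Matrices That Reach the Limits}

We now match Theorems \ref{thm:lowall} and \ref{thm:loweach} for $q=0$. Throughout this section, $m$ exceeds an absolute constant and
\begin{equation}\label{range}
\rho\text{ is a power of two with } 2\le\rho\le m/\log^{11}m.
\end{equation}
Other values of $\rho$ in this range can be rounded down. Both $R_0=(\rho m^2)^{1/3}$ and $R_1=(\rho m^3/\log m)^{1/4}$ then lie between $2n$ and $m/\log^3m$.

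\subsection{The Patterns}
Fix a resolution $R$ with $2n\le R\le\min(m,N)$, which we call the \emph{grain}. Let $W$ be the $m\times m$ block-diagonal matrix made of $\rho$ Sylvester--Hadamard blocks of order $m/\rho$. Index its columns by the cells of $V_n$. Each cell contains $D=(R/n)^2$ cells of $V_R$. Pattern $\phi_t$ is defined on cell $b$ as follows.
\begin{enumerate}
\item If $W_{tb}\ne0$, it has the constant value $W_{tb}$.
\item If $W_{tb}=0$, it is $+1$ on a uniformly random half of the $D$ subcells and $-1$ on the others. These choices are independent.
\end{enumerate}
The mean of $\phi_t$ on cell $b$ is always $W_{tb}$, and $W^TW=(m/\rho)I$. Hence $A=\rho^{-1/2}U$ for a nonrandom isometry $U:V_n\to\reals^m$. The preview is unitary up to scale, takes $O(m\log m)$ operations, and has $\rho(Q)=\kappa=\rho$.

Let $V'$ be the orthogonal complement of $V_n$ in $V_R$. A random balanced sign vector of length $D$ has covariance $D/(D-1)$ times the projection onto vectors of mean zero. Each column of $W$ has $m-m/\rho$ zeros. For $g\in V'$ it follows that
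\begin{equation}\label{gamma}
\E\|Qg\|^2=\gamma^2\|g\|^2,\qquad\gamma^2=\frac D{D-1}\,\frac{(\rho-1)m}{R^2}\asymp\frac{\rho m}{R^2}.
\end{equation}
Let $M$ be the restriction of $Q/\gamma$ to $V'$. The patterns lie in $V_R$, so every image satisfies
\begin{equation}\label{model}
Qv=\Pi_nv+\gamma M(\Pi_R-\Pi_n)v.
\end{equation}

A balanced sign vector can be generated by pairing the coordinates at random and giving each pair opposite signs in a random order. Given the pairings, $\la\phi_t,g\ra$ is a sum of independent signs whose squared coefficients total at most $2\|g\|^2/R^2$. Since $UMg=\sqrt\rho\,\Phi g/\gamma$, we conclude that
\begin{equation}\label{subg}
\text{the coordinates of $UMg$ are independent, centered, and subgaussian with parameter } C\|g\|/\sqrt m.
\end{equation}

\subsection{Separating Coarse and Fine Content}
For the rest of this section we identify elements of $V_n$ and $V'$ with their Haar coefficient vectors. Sparsity and $\ell_1$ norms refer to these vectors. The next lemma adapts the restricted isometry property of a random matrix placed next to the identity \cite{LDB}.

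\begin{lemma}\label{lem:rip}
There is an absolute $c_0>0$ with the following property. Put $k=\lfloor c_0m\rfloor$ and $s=\lfloor c_0m/\log m\rfloor$, and let $\Psi(z,x)=z+Mx$. With probability at least $1-Ce^{-cm}$,
\begin{equation}\label{rip}
\tfrac12\|(z,x)\|\le\|\Psi(z,x)\|\le2\|(z,x)\|\quad\text{for all $2k$-sparse $z$ and $s$-sparse $x$.}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a fixed unit vector $(z,x)$,
\[
\|\Psi(z,x)\|^2-1=2\la Uz,UMx\ra+\big(\|UMx\|^2-\|x\|^2\big).
\]
By \eqref{gamma}, \eqref{subg} and the inequalities of Hoeffding and Bernstein, each term exceeds $1/8$ in magnitude with probability at most $2e^{-cm}$.

There are at most $\binom m{2k}m^{2s}$ pairs of supports to consider. Each corresponding unit sphere has a $\frac14$-net with at most $9^{2k+s}$ points. For small $c_0$, a union bound gives deviation at most $1/4$ on all the nets. The norm of a symmetric quadratic form is at most twice its largest magnitude on a $\frac14$-net. The deviation is thus at most $1/2$ on all the spheres.
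\end{IEEEproof}

The usual sorting argument \cite{FR} extends this to vectors that are not sparse.

\begin{lemma}\label{lem:sort}
Let $\Psi$ be any linear map satisfying \eqref{rip}. For all $z,x$ and every set $T$ of at most $k$ coordinates of $z$,
\begin{align}
\|(z,x)\|&\le2\|\Psi(z,x)\|+5\|z_{T^c}\|_1/\sqrt k+5\|x\|_1/\sqrt s,\label{sortlow}\\
\|\Psi(0,x)\|&\le2\|x\|+2\|x\|_1/\sqrt s.\label{sortup}
\end{align}
The first bound also holds when the variable $x$ is absent.
\end{lemma}
\begin{IEEEproof}
Cut $z_{T^c}$ into blocks of $k$ entries and $x$ into blocks of $s$ entries, in order of decreasing magnitude. Let the head consist of $z_T$ and the first block of each vector. Every entry of a later block is at most the mean magnitude in the preceding block. The norms of all later blocks therefore sum to at most $\eta=\|z_{T^c}\|_1/\sqrt k+\|x\|_1/\sqrt s$.

By \eqref{rip}, the head has norm at most $2(\|\Psi(z,x)\|+2\eta)$. Adding $\eta$ proves \eqref{sortlow}. Applying the upper bound in \eqref{rip} to each block of $x$ proves \eqref{sortup}.
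\end{IEEEproof}

\subsection{Enhancing All Images}

\begin{theorem}\label{thm:upall}
Assume \eqref{range} and $N\ge2R_0$, and take the grain $R\in[R_0,2R_0)$. With probability at least $1-Ce^{-cm}$, all $v,v'\in\B$ with $\Phi v=\Phi v'$ satisfy
\[
\|v-v'\|^2\le C(\rho m^2)^{-1/3}.
\]
In particular, minimizing $\TV$ subject to the data and to $0\le v\le1$ achieves this error on all of $\B$.
\end{theorem}
\begin{IEEEproof}
Suppose \eqref{rip} holds. Put $h=v-v'$, $z=\Pi_nh$ and $g=(\Pi_R-\Pi_n)h$. Then $\Psi(z,\gamma g)=0$ by \eqref{model}.

Let $T$ contain the coefficients of levels $0,\dots,i$, where $4^i\le k<4^{i+1}$. Since $k\asymp m$, only a bounded number of levels of $z$ remain. Thus \eqref{levels} gives $\|z_{T^c}\|_1\le C$ and $\|g\|_1\le C\log m$. By \eqref{sortlow},
\[
\|z\|^2+\gamma^2\|g\|^2\le\frac Cm+C\gamma^2\frac{\log^3m}m\le\frac{C\gamma^2}R.
\]
The last step uses $\gamma^2\asymp R/m$, which follows from \eqref{gamma} and $R^3\asymp\rho m^2$, together with $R\le2m/\log^3m$. Since $\gamma\le C$, we obtain $\|\Pi_Rh\|^2\le C/R$. Finally, $\|h-\Pi_Rh\|^2\le12/R$ by \eqref{levels}.
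\end{IEEEproof}

\subsection{Enhancing a Fixed Image}
For a fixed scene we can use a finer grain. By \eqref{weak}, most coarse Haar coefficients have size $O(1/m)$. We treat these as noise and the remaining ones as outliers. This suggests $\ell_1$-penalized Huber regression, a standard method for sparse estimation with outliers (see \cite{DT}).

Set $\tau=4C_0/k$ and $\lambda=C_1\sqrt{\log m}/m$, where $C_1$ is a sufficiently large absolute constant. Let $H(t)=t^2/2$ for $|t|\le\tau$, and $H(t)=\tau|t|-\tau^2/2$ otherwise. From the preview $y=Qv$, compute a minimizer $\hat x$ of
\begin{equation}\label{huber}
\mathcal L(x)=\sum_iH\big((y-Mx)_i\big)+2\lambda\|x\|_1\quad\text{over } x\in V' \text{ with } \|x\|_1\le2\gamma\log_2R.
\end{equation}
The enhanced image $\hat v$ is $y-M\hat x+\hat x/\gamma$, with its pixel values clipped to $[0,1]$.

\begin{theorem}\label{thm:upeach}
Assume \eqref{range} and $N\ge2R_1$, and take the grain $R\in[R_1,2R_1)$. For each fixed $v\in\B$,
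\[
\E\|\hat v-v\|^2\le C\Big(\frac{\log m}{\rho m^3}\Big)^{1/4}.
\]
\end{theorem}
\begin{IEEEproof}
Write $y=u+Mx^*$, where $u=\Pi_nv$ and $x^*=\gamma(\Pi_R-\Pi_n)v$. The vector $x^*$ is feasible by \eqref{levels}. Put $\epsilon=\gamma/\sqrt R$. From \eqref{gamma} and the choice of $R$,
\begin{equation}\label{scales}
\epsilon^2\asymp\frac{R\log m}{m^2},\qquad\lambda\sqrt R\le C\epsilon,\qquad\gamma\le C,\qquad R\le\frac{2m}{\log^3m}.
\end{equation}

\emph{The good event.} Let $\tilde u_i=H'(u_i)$. This vector is not random, and $\|\tilde u\|^2\le m\tau^2\le C/m$. By \eqref{subg}, each of the at most $m^2$ coordinates of $\xi=M^T\tilde u$ is subgaussian with parameter $C/m$. With probability at least $1-2/m$, therefore, $\max_i|\xi_i|\le\lambda$ and \eqref{rip} holds. We work on this event.

For feasible $x$, write $d=M(x^*-x)$. We have $\|x^*-x\|_1/\sqrt s\le C\gamma\sqrt{\log^3m/m}\le C\epsilon$. Apply \eqref{sortup}, and apply \eqref{sortlow} to the pair $(-d_T,x^*-x)$. This gives
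\begin{equation}\label{twosided}
\|d\|\le2\|x-x^*\|+C\epsilon,\qquad\|x-x^*\|\le2\|d_{T^c}\|+C\epsilon\quad\text{whenever }|T|\le k.
\end{equation}

\emph{Expansion of the objective.} Define
\[
B(x)=\sum_i\big[H(u_i+d_i)-H(u_i)-\tilde u_id_i\big].
\]
Each term lies in $[0,d_i^2/2]$, and it equals $d_i^2/2$ when $|u_i|,|d_i|\le\tau/2$. Up to an additive constant,
\[
\mathcal L(x)=B(x)-\la\xi,x\ra+2\lambda\|x\|_1.
\]
Let $\bar x$ keep the $R$ largest entries of $x^*$, and let $S$ be their index set. Then $\bar x$ is feasible, and $\|\bar x-x^*\|\le C_0\epsilon$ by \eqref{weak}. Hence $B(\bar x)\le C\epsilon^2$ by \eqref{twosided}.

\emph{Location of the minimizer.} Suppose $\|\hat x-\bar x\|>K\epsilon$, where $K\ge1$ is an absolute constant to be chosen. The constants $C$ below do not depend on $K$. Take $x$ on the segment from $\bar x$ to $\hat x$ with $\|x-\bar x\|=K\epsilon$. By convexity, $x$ is feasible and $\mathcal L(x)\le\mathcal L(\bar x)$. Therefore
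\begin{align*}
B(x)&\le B(\bar x)+\lambda\|x-\bar x\|_1+2\lambda(\|\bar x\|_1-\|x\|_1)\\
&\le B(\bar x)+3\lambda\|(x-\bar x)_S\|_1\le C\epsilon^2+3\lambda\sqrt R\,K\epsilon\le CK\epsilon^2.
\end{align*}
Let $T$ be the set of indices with $|u_i|>\tau/2$ or $|d_i|>\tau/2$. By \eqref{weak}, at most $k/2$ indices meet the first condition. By \eqref{twosided} and \eqref{scales}, the number meeting the second is at most
\[
4\|d\|^2/\tau^2\le CK^2R\log m\le CK^2m/\log^2m.
\]
Thus $|T|\le k$ once $m$ is large in terms of $K$. Since $\|d_{T^c}\|^2\le2B(x)$, the second bound in \eqref{twosided} gives
\[
K\epsilon\le\|x-x^*\|+C_0\epsilon\le C\sqrt K\,\epsilon.
\]
This is false for a sufficiently large absolute $K$. We conclude that $\|\hat x-x^*\|\le C\epsilon$.

\emph{The image error.} Before clipping, the error is the sum of $M(x^*-\hat x)$, $(\hat x-x^*)/\gamma$ and $\Pi_Rv-v$. Each has norm at most $C/\sqrt R$. Clipping does not increase the error. Outside the good event the squared error is at most $1$, which adds at most $2/m\le2/R$ to the expectation.
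\end{IEEEproof}

\section{Multi-Resolution Streams with Clean Previews}

The matrices of Section IV serve one resolution. A video camera needs a single stream in which every window of $n^2$ consecutive patterns gives an $n\times n$ preview, for every power of two $n\le N$. We first find the cost of this requirement, and then build a stream that pays no more than a constant times that cost.

\subsection{The Cost of Many Resolutions}

\begin{proposition}\label{prop:log}
Let $N^2$ patterns with values in $[-1,1]$ be given. Suppose that, for each $0\le l\le L$, every window of $4^l$ consecutive patterns gives a preview with detector noise factor at most $\kappa_l$. Then
\[
\frac1{\kappa_0}+\frac34\sum_{l=1}^L\frac1{\kappa_l}\le1,\qquad\text{and hence}\qquad\max_l\kappa_l\ge1+\tfrac34\log_2N.
\]
\end{proposition}
\begin{IEEEproof}
Let $\psi$ be a Haar function of level $l$. Every window of length $4^l$ has $\sum_t\la\phi_t,\psi\ra^2\ge1/\kappa_l$. Partitioning the stream into such windows shows that the mean of $\la\phi_t,\psi\ra^2$ over $t$ is at least $4^{-l}/\kappa_l$. Level $l\ge1$ contains $\frac34\cdot4^l$ functions. Sum over the Haar basis and use $\|\phi_t\|\le1$.
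\end{IEEEproof}

To approach this bound, the patterns should divide their energy about equally among the levels. STOne patterns put three quarters of it in the finest level.

\subsection{A Mask with Energy at Every Scale}
Let $\Gamma=\mathbb Z_2^2$. Address a pixel by $x=(x_1,\dots,x_L)\in\Gamma^L$, where $x_j$ holds the $j$th binary digits of its two coordinates. Then $V_{2^l}$ consists of the functions of $x_1,\dots,x_l$.

Write $\chi_a(b)=(-1)^{a\cdot b}$ for $a,b\in\Gamma$. The Walsh function $\chi_\omega(x)=\prod_i\chi_{\omega_i}(x_i)$ has \emph{type} $(j,a)$ and level $j$ if its last nonzero digit is $\omega_j=a$. The Haar wavelets of type $(j,a)$ are $2^{j-1}\chi_a(x_j)$ times the indicator of one value of $(x_1,\dots,x_{j-1})$. The two families span the same space $V_{j,a}$, of dimension $4^{j-1}$. The constant function has its own type, of level $0$.

Our patterns will be the shifts $x\mapsto F(x+y)$ of one $\pm1$ mask $F$. The measurements are then values of the convolution
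\[
(F*v)(y)=4^{-L}\sum_xF(x+y)v(x).
\]
Convolution multiplies $\chi_\omega$ by $\hat F(\omega)=\la F,\chi_\omega\ra$, so it takes two fast Walsh--Hadamard transforms.

Let $\beta:\Gamma\to\{\pm1\}$ equal $-1$ at zero and $+1$ elsewhere. All four of its Walsh coefficients have magnitude $1/2$. The mask $\prod_i\beta(x_i)$ generates the STOne patterns. We use it as a building block, with a parameter $r$ that marks the resolution beyond which the spectrum decays.

\begin{lemma}\label{lem:mask}
For each $r=2^p$ with $0\le p\le L$, there is an explicit mask $F:\Gamma^L\to\{\pm1\}$ with the following properties.
\begin{enumerate}
\item The magnitude $|\hat F(\omega)|$ depends only on the type of $\omega$. At level $j$,
\begin{equation}\label{spectrum}
\frac c{\sqrt L\,\max(2^j,r)}\le|\hat F(\omega)|\le\frac2{\max(2^j,r)}.
\end{equation}
\item Every Haar function $\psi$ satisfies $\|F*\psi\|_\infty\le C\sqrt L\,\|F*\psi\|$.
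\end{enumerate}
For $r=N$ it is the STOne mask.
\end{lemma}
\begin{IEEEproof}
Convolutions of product functions factor over the digits. On one digit, convolving $\beta$ with a point mass or a character gives a function of constant magnitude. We use these two facts throughout.

First let $r=1$. If $L\le7$, the STOne mask has both properties. For $L\ge8$ we tile the image by dyadic squares, assigning one square to each type of level at least $3$.

Let $\ell$ be the least integer with $4^\ell\ge6L$. Give depth $2$ to a special symbol $\circ$. Give depth $\ell_{j,a}=\min(j-1,\ell)$ to each type with $3\le j\le L$. A square of depth $i$ has area $4^{-i}$, so the total requested area $\Sigma$ satisfies
\[
\Sigma\le\tfrac1{16}+3\sum_{i\ge2}4^{-i}+3L4^{-\ell}\le\tfrac1{16}+\tfrac14+\tfrac12<1.
\]
There are $3L-5\ge19$ symbols. As long as $\Sigma<1$, the largest depth $i$ is therefore at least $3$. The positive integer $4^i(1-\Sigma)$ is congruent to $1-(3L-5)\equiv0$ modulo $3$. Lowering one largest depth by one adds $3\cdot4^{-i}$ to $\Sigma$, and so keeps $\Sigma\le1$. Repeat until $\Sigma=1$. The depth of $\circ$ never changes.

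Placing the squares in order of decreasing size now gives a dyadic tiling by squares $S_\circ$ and $S_{j,a}$. This is Kraft's construction of a complete prefix code. With $\ell_{j,a}$ denoting the final depths, define
\[
F=1\ \text{ on }S_\circ,\qquad F(x)=\chi_a(x_j)\prod_{\ell_{j,a}<i<j}\beta(x_i)\ \text{ on }S_{j,a}.
\]
The piece $1_{S_\circ}$ lies in $V_4$, and its $16$ Walsh coefficients have magnitude $1/16$. Since $\ell_{j,a}<j$, the piece $F1_{S_{j,a}}$ lies in $V_{j,a}$. All its coefficients there have magnitude
\[
4^{-\ell_{j,a}}\,2^{-(j-1-\ell_{j,a})}=2^{1-j-\ell_{j,a}}.
\]
As $2^{\ell_{j,a}}\le\sqrt{24L}$, the first property follows.

If $\psi$ has type $(j,a)$ with $j\ge3$, then $F*\psi=(F1_{S_{j,a}})*\psi$. This function has constant magnitude on one square of depth $\ell_{j,a}$ and vanishes elsewhere. The ratio of its two norms is $2^{\ell_{j,a}}$. If $\psi$ has level at most $2$, the ratio is at most $4$ by \eqref{inverse}. This proves the second property.

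For $r=2^p>1$, take $F(x)=\beta(x_1)\cdots\beta(x_p)F'(x_{p+1},\dots,x_L)$. Here $F'$ is the mask just built for $L-p$ digits, or $F'=1$ if $p=L$. The first $p$ factors multiply all Walsh magnitudes by $1/r$, and they contribute a factor of constant magnitude to $F*\psi$. Both properties follow from those of $F'$.
\end{IEEEproof}

The second property is the kind of incoherence with the Haar basis that noiselets have \cite{CGM}.

\subsection{The Measurement Sequence}
We order the shifts by Algorithm 2 of \cite{GXKB}, which is a form of Owen's nested scrambling \cite{Owen}. Write $t\bmod N^2=\sum_it_i4^{i-1}$ in base four, and set
\[
y_i(t)=\pi_{t_1\dots t_{i-1}}(t_i),\qquad\phi_t(x)=F(x+y(t)).
\]
The maps $\pi$ are independent uniformly random bijections from $\{0,1,2,3\}$ to $\Gamma$.

A window of $m=4^l$ consecutive times contains each prefix $(t_1,\dots,t_l)$ once. Its points $y(t)$ therefore meet each cell of $V_n$ once. Different prefixes use different bijections for their later digits. Given their cells, the points are thus independent and uniform within those cells.

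\subsection{Preview and Enhancement from Every Window}
We need two published inequalities. The first is due to Rudelson and Vershynin \cite{RV} (see also \cite[Section 12.5]{FR}). Let $X_1,\dots,X_m\in\reals^D$ have entries bounded by $K$, let $s\le m\le D$, and let $\varepsilon_t$ be independent random signs. With suprema over $s$-sparse unit vectors $z$,
\begin{equation}\label{rv}
\E\sup_z\Big|\sum_t\varepsilon_t\la X_t,z\ra^2\Big|\le CK\sqrt s\,\log^2(2D)\,\sup_z\Big(\sum_t\la X_t,z\ra^2\Big)^{1/2}.
\end{equation}
The second is due to Klein and Rio \cite[Theorem 1.1]{KR}. Let the $X_t$ be independent, not necessarily with the same law. Let $Z=\sup_f\sum_tf_t(X_t)$ over a countable family with $|f_t|\le1$ and $\E f_t(X_t)=0$. If each sum has variance at most $V$, then for $a>0$,
\begin{equation}\label{kr}
\Pr(Z\ge\E Z+a)\le\exp\Big(-\frac{a^2}{4\E Z+2V+3a}\Big).
\end{equation}

\begin{theorem}\label{thm:stream}
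Use the stream above with parameter $r$. For a resolution $n\le N$, put $\mu=\max(1,r^2/n^2)$.
\begin{enumerate}
\item Every window of $m=n^2$ consecutive measurements gives a preview by two Walsh--Hadamard transforms of length $m$. It satisfies $\rho(Q)\le\kappa\le CL\mu$, and
\[
\|Qv-\Pi_nv\|^2\le CL\mu\,\|v-\Pi_nv\|^2\quad\text{for every image }v.
\]
\item With probability at least $1-1/N$, the following holds for all $n$ and all such windows at once. If $v,v'\in\B$ give the same data on the window, then
\[
\|v-v'\|^2\le CL^8\big((\mu m^2)^{-1/3}+m^{-1}\big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{The preview.} If $u\in V_n$, then $F*u\in V_n$, and the window lists each of its $m$ values once. We recover $u$ by transforming, dividing by $\hat F$, and transforming back. Also $\|Au\|^2=m\|F*u\|^2$, so \eqref{spectrum} gives $\kappa\le CL\mu$.

Let $w_{j,a}$ be the value of $|\hat F|$ on type $(j,a)$. Split $g\perp V_n$ into components $g_{j,a}\in V_{j,a}$ with $j>l$. The points of the window lie in distinct cells of $V_{2^j}$, so $\|\Phi g_{j,a}\|\le2^jw_{j,a}\|g_{j,a}\|$. Parseval's identity for $F$ gives $\sum4^{j-1}w_{j,a}^2\le1$. By Cauchy--Schwarz, $\|\Phi g\|\le2\|g\|$. The aliasing bound follows from $Qv-\Pi_nv=A^{-1}\Phi(v-\Pi_nv)$.

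\emph{A restricted isometry.} Put $w_\psi=\|F*\psi\|$. On each space $V_{j,a}$, convolution is $w_{j,a}$ times an orthogonal map. The functions $\eta_\psi=F*\psi/w_\psi$ therefore form an orthonormal basis of $V_N$. By Lemma \ref{lem:mask} they are bounded by $K=C\sqrt L$.

Fix a window and condition on the cells of its points. The vectors $X_t=(\eta_\psi(y(t)))_\psi$ are independent, and $\sum_t\E X_tX_t^T=mI$. Let $c_1$ be a small absolute constant. If $c_1m<L^5$, the claim follows from $\|v-v'\|\le1$. Otherwise let $k=4^i$ be the largest power of four not exceeding $c_1m/L^5$. Define
\[
\delta=\sup_z\Big|\frac1m\sum_t\la X_t,z\ra^2-1\Big|,
\]
where $z$ ranges over the $2k$-sparse unit vectors. Symmetrization and \eqref{rv} give $\E\delta\le C\sqrt{kL^5/m}\,\sqrt{1+\E\delta}$. Hence $\E\delta\le1/4$ for small $c_1$.

Apply \eqref{kr} to the functions $\pm(\la X_t,z\ra^2-\E\la X_t,z\ra^2)/(2kK^2)$, with $z$ in a countable dense set. Writing $b=m/(2kK^2)$, we have $Z=b\delta$ and may take $V=b$. Thus $\Pr(\delta\ge1/2)\le e^{-b/60}$. Now $b\ge cL^4/c_1$, and there are at most $(L+1)N^2$ windows. For small $c_1$, all of them have $\delta<1/2$ with probability at least $1-1/N$.

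\emph{The enhancement.} On this event, $\Psi z=m^{-1/2}(\la X_t,z\ra)_t$ satisfies \eqref{rip} with $x$ absent. Put $h=v-v'$ and $z_\psi=w_\psi\la h,\psi\ra$. Then $\Psi z=0$.

Let $T$ consist of levels $0,\dots,i$, and put $\nu=\max(\sqrt k,r)$. By \eqref{levels} and \eqref{spectrum}, $\|z_{T^c}\|_1\le CL/\nu$. Lemma \ref{lem:sort} gives $\|z\|^2\le CL^2/(\nu^2k)$.

Let $R$ be any power of two, with $\Pi_R=I$ if $R\ge N$. Use the lower bound in \eqref{spectrum} for $\Pi_Rh$, and \eqref{levels} for the remainder. Since $r\le\nu$,
\[
\|h\|^2\le CL\max(R,r)^2\|z\|^2+\frac{12}R\le CL^3\Big(\frac{R^2}{\nu^2k}+\frac1k\Big)+\frac{12}R.
\]
Choose $R\asymp(\nu^2k)^{1/3}$. The claim follows from $k\ge cm/L^5$ and $\nu^2\ge c\mu m/L^5$.
\end{IEEEproof}

The two ends of the family are of particular interest.

For $r=1$, every preview has detector noise factor $O(\log N)$. By Proposition \ref{prop:log}, no stream of bounded patterns has a smaller order at all resolutions. Every window also reaches effective resolution $n^{4/3}$, up to powers of $L$. By Theorem \ref{thm:lowall}, this is optimal for that noise level, again up to powers of $L$, when $n\le cN^{3/4}/L^{1/4}$. The preview matrices are no longer unitary: in the Walsh basis, each is an orthogonal matrix times a diagonal one.

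For $r=N$, we obtain the accuracy of the STOne stream itself. Let $N\le m\le N^2/512$. Theorems \ref{thm:lowall} and \ref{thm:stream} show that, with high probability, the best worst-case squared error on $\B$ from any window is $(N^2m)^{-1/3}$, up to powers of $L$.

\section{Conclusion}

The noise factor $N^2/n^2$ of the STOne preview can be lowered to a constant at one resolution, and to $O(\log N)$ at all power-of-two resolutions at once. For bounded-variation images on a sufficiently fine grid, a preview with constant noise factor can still be enhanced well beyond its own resolution. The limit is $n^{4/3}$ for all images at once and $n^{3/2}/\log^{1/4}n$ for each fixed image, in place of roughly $n^2$. Recovering the difference with nonadaptive patterns requires either a noisier preview or additional measurements.

We have not optimized the constants or the powers of $\log N$ in the stream guarantee. We also leave open whether a fast multi-resolution stream can attain the rate for fixed images.

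\end{document}
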